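# Parameter Estimation for the McKean–Vlasov SDE from One Trajectory: Polynomial Rates for Analytic Kernels on the Torus, without Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the drift kernel of a McKean–Vlasov SDE on the torus, with unit diffusion, from one continuously observed trajectory. The kernel is Lipschitz, and analytic in the state variable. The law of the solution is unobserved, and may converge, oscillate or be chaotic. We construct an estimator whose expected time-averaged squared drift error is $O(t^{-\alpha})$, uniformly over a nonparametric class of kernels and over all initial laws. For one tagged particle in a system of at least $N_0$ particles, the error is $O(t^{-\alpha}+N_0^{-\alpha})$, even when propagation of chaos is not uniform in time. The exponent $\alpha>0$ depends only on the dimension and the regularity bounds, and is not claimed to be sharp.

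For linearly parametrised McKean–Vlasov equations with non-degenerate information, we also obtain mean squared error $O(t^{-1})$ from two independent trajectories. One trajectory gives $O(t^{-1+\gamma})$, for every $\gamma>0$, if the information in the curl of the drift is non-degenerate. The main tool is an analytic continuation argument which lets one path stand in for several independent copies of itself.

## 1 Introduction

### 1.1 Background

Consider a family of McKean–Vlasov SDEs on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$,

$$
dx_t=B(\theta,x_t,\mu_t)\,dt+dw_t,\qquad \mu_t=\mathrm{Law}(x_t),\qquad B(\theta,x,\mu)=\int b_\theta(x,y)\,\mu(dy). \tag{1}
$$

The kernel $b_\theta$ contains both the confinement and the interaction. On bounded time intervals, (1) is the large-$N$ limit [McK66, Szn91] of the interacting particle system (IPS)

$$
dx^{i,N}_t=B(\theta,x^{i,N}_t,\mu^N_t)\,dt+dw^i_t,\qquad \mu_t^N=\frac1N\sum_{j=1}^N\delta_{x_t^{j,N}}. \tag{2}
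$$

Sharrock, Kantas, Parpas and Pavliotis [SKPP21, SKPP23] estimate $\theta$ from three kinds of data: many independent solutions of (1), all the particles of (2), or one solution of (1) together with its law. In each case the data give access to the measure appearing in the drift. We ask how quickly the model can be learned from one path alone.

### 1.2 Motivation

The usual approach replaces $\mu_t$ by an invariant measure. This has two limitations.

First, the law need not converge. It can be periodic [GPPP12], and it can reproduce the flow of any trigonometric polynomial vector field (Section 5.2). The occupation measure of the path then need not approximate $\mu_t$.

Second, a stationary solution cannot reveal the interaction. If $\mu$ is invariant, the non-interacting kernel $B(\theta,x,\mu)$ generates exactly the same process. Persistent motion of the law can separate interaction from confinement (Section 5.1), but ergodicity assumptions exclude such motion.

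### 1.3 Contributions

We work with Lipschitz kernels that are analytic in $x$, and make no assumption on the dynamics of the law.

- **Theorem 1.** One path of (1) learns the drift along the unobserved law at a polynomial rate in $t$. One particle of (2) does so at a polynomial rate in $t$ and in a known lower bound for $N$. The result is nonparametric, and requires no identifiability or concavity condition.
- **Theorem 2.** For linear parametrisations of (1) with non-degenerate information, two independent paths attain the parametric rate. One path attains it up to an arbitrarily small power of $t$ when the parameter is identified through the curl of the drift.

### 1.4 Related Work

Likelihood theory for the fully observed IPS goes back to [Kas90]; see also [DMH23]. Estimation from one path of an ergodic equation is studied in [GCL24, PZ25a], and from one particle in [PZ22, PZ24, PZ25b]. These methods are built around an invariant measure.

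The closest works are the online estimators of Sharrock, Kantas and Pavliotis. They use three particles [SKP26a], or one or a few particles together with simulated systems [SKP26b, SKP26c]. Their analyses require convergence to an invariant measure and uniform-in-time propagation of chaos. In that regime the existing methods are far more practical than ours, and they apply on $\mathbb R^d$. We know of no earlier convergence rate from one path that allows arbitrary dynamics of the law. Simply fitting a trajectory of the law to the data is not a safe substitute, since least squares can be inconsistent for dynamical models of positive entropy [MN20].

Several ingredients are classical. Stable analytic extrapolation is studied in [DT19], and a related complex-analytic argument gives nearly unbiased estimators in [MS13]. The tube expansion in Lemma 3 is that of Onsager and Machlup [IW89]. The invariants in Lemma 5 are the reciprocal characteristics of [Kre88, Cla91]. Section 4 uses instrumental variables, as in errors-in-variables regression [HNIP91]. The three-copy form of the likelihood is used in [SKP26a]. The new step is to obtain the three copies from one path, at polynomial cost.

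## 2 The Model

Functions on $\mathbb T^d$ are identified with periodic functions on $\mathbb R^d$. The following assumption is in force throughout.

**Assumption A.** The space $\Theta$ is compact and metric, and $\theta\mapsto b_\theta$ is continuous in the uniform norm. There are $r,M>0$ such that every $b_\theta:\mathbb T^d\times\mathbb T^d\to\mathbb R^d$ is $M$-Lipschitz, and every $b_\theta(\cdot,y)$ extends holomorphically to $\{|\mathrm{Im}\,x|_\infty<r\}$ with modulus at most $M$.

One may take $\Theta$ to be the set of all such kernels. The constant $M$ need not be small.

The data are generated by some $\theta_0\in\Theta$. The initial condition is unknown and arbitrary, subject to being independent of the noise. We consider three observation schemes on $[0,t]$.

- **Case A.** We observe one solution $x$ of (1). We then write $N=\infty$ and $\mu^\infty_s=\mu_s$.
- **Case B.** We observe one particle $x=x^{1,N}$ of (2).
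- **Case C.** We observe two independent solutions $x^1,x^2$ of (1) with the same initial law.

### 2.1 The Likelihood Function

Define

$$
\ell(\theta,\mu)=\frac12\int|B(\theta,x,\mu)-B(\theta_0,x,\mu)|^2\mu(dx),\qquad
\mathcal R^N_t(\theta)=\frac1t\int_0^t\ell(\theta,\mu^N_s)\,ds .
$$

By Girsanov's theorem, the log-likelihood ratio of the fully observed IPS, divided by $Nt$, is $-\mathcal R^N_t(\theta)$ plus a centred stochastic integral. If the law converges, then $-\mathcal R_t^\infty$ tends to the asymptotic objective used in [SKPP23] for many observed particles. We take $\mathcal R^N_t$ as our loss.

Some results concern linear parametrisations.

**Assumption B.** The set $\Theta\subset\mathbb R^p$ is compact, and $b_\theta=b^0+\sum_{k=1}^p\theta_kb^k$, where each $b^k$ satisfies the bounds in Assumption A.

In this case put $G_k(x,\mu)=\int b^k(x,y)\mu(dy)$. For a solution of (1), the information matrix per unit time is

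$$
[I_t]_{kl}=\frac1t\int_0^t\!\!\int G_k(x,\mu_s)\cdot G_l(x,\mu_s)\,\mu_s(dx)\,ds ,
$$

so that $\mathcal R^\infty_t(\theta)=\frac12(\theta-\theta_0)^\top I_t(\theta-\theta_0)$.

## 3 Main Results (Part I)

**Theorem 1.** *Under Assumption A, there are $\alpha>0$ and $C<\infty$, depending only on $(d,r,M)$, with the following property. For every $t\ge1$ and $N_0\in[1,\infty]$, there is a $\Theta$-valued estimator $\hat\theta_t$, depending only on the observed path $x_{[0,t]}$, such that in Cases A and B*

$$
\mathbb E\big[\mathcal R_t^N(\hat\theta_t)\big]\le C\big(t^{-\alpha}+N_0^{-\alpha}\big)
$$

*for all $N_0\le N\le\infty$, all $\theta_0\in\Theta$, and all initial conditions.*

Taking $N_0=\infty$ gives the following.

**Corollary 1.** *Under Assumptions A and B, in Case A, $\mathbb E|\hat\theta_t-\theta_0|^2\le C\kappa^{-1}t^{-\alpha}$ whenever $I_t\succeq\kappa\,\mathrm{Id}$ with $\kappa>0$.*

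**Remark.** The condition on $I_t$ is a form of identifiability. Let $\mathcal K$ be a compact, forward-invariant set of pairs $(\theta_0,\mu_0)$. The kernels $b_{\theta_0}$ and $b_{\theta_0+e}$ generate the same process from $\mu_0$ exactly when $e^\top I_te=0$ for all $t$. If this never happens on $\mathcal K$ with $e\ne0$, compactness gives $T,\kappa>0$ with $I_T\succeq2\kappa\,\mathrm{Id}$ on $\mathcal K$. Invariance then gives $I_t\succeq\kappa\,\mathrm{Id}$ on $\mathcal K$ for all $t\ge T$.

### 3.1 Proof Overview

The loss $\ell$ is cubic in $\mu$, so three independent paths would suffice to estimate it. We arrange for one path to play all three roles.

On rare events, the path follows a prescribed itinerary: it diffuses, returns to the origin, moves elsewhere, and diffuses again. The suitably normalised density of such an event is analytic in the durations of its legs. We continue it analytically to itineraries in which some durations are zero or negative. Such an itinerary can cross the same time interval three times, and the contributions of the connecting journeys cancel.

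This produces three copies, multiplied by an unknown positive weight. We control the weight by inserting further loops. A window of length $O(\log(1/\varepsilon))$ gives accuracy $\varepsilon$, and the cost is exponential in this length, hence polynomial in $1/\varepsilon$.

In the rest of Section 3, constants depend only on $(d,r,M)$ unless stated otherwise.

### 3.2 Preliminary Estimates

Let $\Phi_u\mu$ be the law at time $u$ of (1), at $\theta_0$, started from $\mu$. Put $v^\mu_u=B(\theta_0,\cdot,\Phi_u\mu)$. Let $g_\delta$ denote the $\mathcal N(0,\delta\,\mathrm{Id})$ density on $\mathbb R^d$, and $\bar g_\delta$ its periodisation.

Let $\mathcal V$ be the class of continuous fields $v:[0,\infty)\times\mathbb T^d\to\mathbb R^d$, bounded by $M_0$, which extend holomorphically with the same bound to the complex $r_0$-neighbourhood of $[1,\infty)\times\mathbb R^d$.

**Lemma 1.** *One can choose $r_0\in(0,1/2)$ and $M_0$ so that $v^\mu\in\mathcal V$ for all $\theta_0$ and $\mu$.*

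*Proof.* On the sector $\Sigma=\{0<|z|<\tau_0,\ |\arg z|<\pi/4\}$ we have $\|g_z\|_{L^1}\le C_d$ and $\|\nabla g_z\|_{L^1}\le C_d|z|^{-1/2}$. For $s\geq 0$, consider the mild Fokker–Planck equation

$$
m_z=g_z*\Phi_s\mu-z\int_0^1\mathrm{div}\Big(g_{z(1-u)}*\big(B(\theta_0,\cdot,m_{zu})\,m_{zu}\big)\Big)\,du .
$$

We solve it among bounded holomorphic maps $\Sigma\to L^1(\mathbb T^d)$. The bilinear term has norm at most $CM\sqrt{\tau_0}$. For small $\tau_0\le1$, the right side is therefore a contraction of the ball of radius $2C_d$. The same estimate on the real segment identifies the fixed point with $\Phi_{s+z}\mu$ there.

Take $s=t-\tau_0/2$. This extends the law to the disc of radius $\tau_0/4$ about any $t\ge1$, and the extensions agree on overlaps. Integrating against $b_{\theta_0}(x,\cdot)$ proves the claim. ∎

For $v\in\mathcal V$, let $\mathbb P_{v,x}$ be the law of the diffusion with drift $v$ and unit noise started at $x$. Let $p_{s,t}$ be its transition density on $\mathbb T^d$. For bounded drifts, the density at unit time has Gaussian upper and lower bounds depending only on $d$ and the bound on the drift [Aro68]. Periodisation and Doeblin's argument give $a\in(0,1)$ and $\lambda>0$ such that

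$$
a\le p_{s,t}(x,y)\le a^{-1},\qquad |p_{s,t}(x,y)-p_{s,t}(x',y)|\le Ce^{-\lambda(t-s)}\qquad(t-s\ge1). \tag{3}
$$

These are bounds for the linear equation with a given field. They do not imply any stability of the nonlinear flow $\Phi$.

Let $\mathcal F_s$ be the filtration of the whole system, and put $\beta=1/(d+2)$.

**Lemma 2.** *In Cases A and B, for $s,L\geq0$ and $v=v^{\mu_s^N}$,*

$$
\mathbb E\big[W_1(\mu^N_{s+L},\Phi_L\mu^N_s)^2\mid\mathcal F_s\big]^{1/2}
+\big\|\mathrm{Law}(x_{[s,s+L]}\mid\mathcal F_s)-\mathbb P_{v,x_s}|_{[0,L]}\big\|_{TV}\le Ce^{CL}N^{-\beta}.
$$

*Proof.* Both terms vanish if $N=\infty$. Otherwise, by the Markov property, we may take $s=0$ and deterministic initial positions.

Let $\bar x^i$ have drift $v$, and the same starting point and noise as $x^{i,N}$. These processes are independent, and their laws at time $u$ average to $\Phi_u\mu_0^N$. Partition the torus into $k^d$ cubes. Their empirical measure $\bar\mu^N_u$ then satisfies

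$$
\|W_1(\bar\mu_u^N,\Phi_u\mu_0^N)\|_{L^2}\le C/k+C(k^d/N)^{1/2}.
$$

Choose $k=\lceil N^\beta\rceil$. Gronwall's inequality for $N^{-1}\sum_i|x^{i,N}_u-\bar x^i_u|$ gives the first bound.

Next, use Girsanov's theorem to change the drift of particle 1 to $v$. The relative entropy is at most $C\int_0^L\mathbb E\,W_1(\mu^N_u,\Phi_u\mu^N_0)^2du$. Pinsker's inequality gives the second bound. ∎

### 3.3 Itineraries

Let $\omega$ be a standard $d$-dimensional Brownian bridge on $[0,1]$. Put $\Omega_*=\{\sup_u|\omega_u|_\infty\le1\}$ and $p_*=\mathbb P(\Omega_*)>0$. For $z,z'\in\mathbb R^d$ and $\delta>0$, set $X_u=z+u(z'-z)+\sqrt\delta\,\omega_u$ and

$$
q_{s,s+\delta}(z,z')=\mathbb E\Big[\exp\Big(\int_0^1v_{s+\delta u}(X_u)\cdot dX_u-\frac\delta2\int_0^1|v_{s+\delta u}(X_u)|^2du\Big)\,\Big|\,\Omega_*\Big]. \tag{4}
$$

Say that a path in $\mathbb R^d$ *stays in the tube* on $[s,s+\delta]$ if it remains within $\sqrt\delta$, in the maximum norm, of the linear interpolation of its endpoints. By Girsanov's theorem, the lifted diffusion started from $z$ at time $s$ stays in the tube and ends in $dz'$ with probability

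$$
p_*\,g_\delta(z'-z)\,q_{s,s+\delta}(z,z')\,dz'.
$$

Write $\mathcal D=\{(s,z,z'):s\ge1,\ |z-z'|_\infty\le5\}$ and $V_s=\frac12(|v_s|^2+\mathrm{div}\,v_s)$. We use $\int_{[z,z']}v_s$ for the line integral along a segment.

**Lemma 3.** *The following hold uniformly over $v\in\mathcal V$.*

*(i) For each compact interval $J\subset(0,\infty)$, the function $p_{s,s+\delta}(z,z')$ has a bounded holomorphic extension to a neighbourhood of $\mathcal D\times J$ of fixed radius. The radius and bound may depend on $J$.*

*(ii) There is $\tau\in(0,1]$ such that $q_{s,s+\delta}(z,z')$ has a bounded holomorphic extension to $|\delta|<2\tau$ and $(s,z,z')$ within distance $\tau$ of $\mathcal D$. For real arguments with $|\delta|\le\tau$,*

$$
q_{s,s}(z,z')=\exp\int_{[z,z']}v_s,\qquad
\partial_\delta q_{s,s+\delta}(z,z)\big|_{\delta=0}=-V_s(z),\qquad
\tfrac12\le q_{s,s+\delta}(0,0)\le2. \tag{5}
$$

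*Proof.* (i) Given $x_s=z$, the process $x_{s+\delta u}-z-u(z'-z)$ starts at zero, has diffusion matrix $\delta\,\mathrm{Id}$, and has drift

$$
\tilde v_u(y)=\delta\,v_{s+\delta u}\big(y+z+u(z'-z)\big)-(z'-z).
$$

Its density at zero at time $u=1$ is $p_{s,s+\delta}(z,z')$. Duhamel's formula expresses this density as

$$
\sum_{k\ge0}\int_{0<u_1<\dots<u_k<1}\int_{(\mathbb T^d)^k}\bar g_{\delta u_1}(y_1)\prod_{i=1}^k\tilde v_{u_i}(y_i)\cdot\nabla_{y_i}\bar g_{\delta(u_{i+1}-u_i)}(y_{i+1}-y_i)\,dy\,du,
$$

where $u_{k+1}=1$ and $y_{k+1}=0$. On a small complex neighbourhood of the parameters, $\tilde v$ is bounded and holomorphic, and $|\bar g_{\delta u}|+\sqrt u\,|\nabla\bar g_{\delta u}|\le C\bar g_{Cu}$. The $k$th term is thus holomorphic and bounded by $C^{k+1}/\Gamma(1+k/2)$.

(ii) Up to a Brownian increment, $d\omega_u$ equals $-\omega_u(1-u)^{-1}du$. Also $\|\omega_u\|_{L^k}\le C\sqrt{k(1-u)}$. Hence, for bounded adapted $H$,

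$$
\Big\|\int_0^1H_u\cdot d\omega_u\Big\|_{L^k}\le C\sqrt k\,\|H\|_\infty\qquad(k\ge2). \tag{6}
$$

In the arguments of $v$ in (4), truncate the coordinates of $\omega$ to $[-1,1]$. This changes nothing on $\Omega_*$. Now replace $\sqrt\delta$ by a small complex number $\sigma$, and $|v|^2$ by $v\cdot v$. The integrands are bounded and holomorphic in $(\sigma,s,z,z')$. By (6), the exponent has uniformly bounded exponential moments of every order, so the expectation is bounded and holomorphic.

The symmetry $\omega\mapsto-\omega$ makes this function even in $\sigma$. It is therefore holomorphic in $\delta=\sigma^2$, and it is real for real arguments. Setting $\sigma=0$ gives the first identity in (5).

If $z=z'$, the exponent equals

$$
\sigma^2\Big(\sum_{i,j}\partial_jv^i_s(z)\int_0^1\omega^j\,d\omega^i-\tfrac12|v_s(z)|^2\Big)+O(\sigma^3)
$$

in every $L^k$. The diagonal integrals equal $-1/2$. The others have conditional mean zero, by reflection of one coordinate. This gives the second identity. The last bound follows from Cauchy's estimate after decreasing $\tau$. ∎

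An **itinerary** is a sequence of nodes $(s_j,z_j)_{j=0}^m$ in $[1,\infty)\times\mathbb R^d$, with $|z_j-z_{j-1}|_\infty\le4$, in which each leg is labelled *free* or *guided*. Free legs have positive duration $s_j-s_{j-1}$. Guided legs have duration in $[-\tau,\tau]$. The **weight** of the itinerary is

$$
W(\mathbf s,\mathbf z)=\prod_{j\text{ free}}p_{s_{j-1},s_j}(z_{j-1},z_j)\prod_{j\text{ guided}}q_{s_{j-1},s_j}(z_{j-1},z_j).
$$

We use the same formula for perturbed nodes within the domains of Lemma 3.

When the times increase strictly, averages of weights have unbiased estimators. Let $\varphi$ be a bounded function supported in a product of $m+1$ cubes of side less than one. Let $\tilde z_j$ be the representative of $x_{s_j}$ in the $j$th cube, if there is one. Let $E$ be the event that all these representatives exist and that, on each guided leg, the lift starting at $\tilde z_{j-1}$ ends at $\tilde z_j$ and stays in the tube. Define

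$$
\Psi=\mathbf 1_E\,\varphi(\tilde{\mathbf z})\prod_{j\text{ guided}}\big[p_*\,g_{s_j-s_{j-1}}(\tilde z_j-\tilde z_{j-1})\big]^{-1}. \tag{7}
$$

This statistic does not depend on $v$. For bounded $f$ on $\mathbb T^d$, the Markov property gives

$$
\mathbb E_{v,x}[\Psi f(x_{s_m})]=\int\varphi(\mathbf z)\,p_{0,s_0}(x,z_0)\,W(\mathbf s,\mathbf z)\,f(z_m)\,d\mathbf z. \tag{8}
$$

The next lemma removes the requirement that time increase.

**Lemma 4.** *Fix $R,K\ge1$. Consider an itinerary with $s_0=2$, free legs of duration $R$, and guided legs of duration $0$ or $-\tau$. Suppose there are times $2=s_0^*<\dots<s_m^*$ with*

$$
K^{-1}\le s_j^*-s_{j-1}^*\le\tau,\qquad |s_j^*-s_j|\le K.
$$

*Then for every $\varepsilon\in(0,1)$ there is a statistic $\Psi$ of $x_{[0,s_m^*]}$, jointly measurable in the path and in $\mathbf z$, such that*

$$
|\Psi|\le C^{m+1}\varepsilon^{-C},\qquad
\big|\mathbb E_{v,x}\Psi-p_{0,2}(x,z_0)W(\mathbf s,\mathbf z)\big|\le\varepsilon
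$$

*for all $v\in\mathcal V$ and all $x$. Here $C$ may depend on $R$ and $K$, but not on $m$.*

*Proof.* Let $\xi_j$ be independent and uniform on $[-1/4,1/4]^d$. Put $s_j(\zeta)=s_j+\zeta(s^*_j-s_j)$ and $z_j(\zeta)=z_j+\zeta\xi_j$, and define

$$
F(\zeta)=\mathbb E_\xi\big[p_{0,2}(x,z_0(\zeta))\,W(\mathbf s(\zeta),\mathbf z(\zeta))\big].
$$

Our target is $F(0)$. For $\zeta\in[0,1]$, the free durations lie in $[1/K,R]$ and the guided durations lie in $[-\tau,\tau]$. Apply Lemma 3 to each factor, first splitting $p_{0,2}$ at time 1. It follows that $F$ is holomorphic, with $|F|\le C^{m+1}$, on an open rectangle $U\supset[0,1]$. The rectangle is symmetric about the real axis and does not depend on $m$.

Choose $\zeta_0\in[1/2,1)$, independent of $m$, so that all durations are at least $1/(2K)$ for $\zeta\in[\zeta_0,1]$. For these $\zeta$, (7) and (8) give $F(\zeta)=\mathbb E_{v,x}\Psi_\zeta$ with $|\Psi_\zeta|\le C^{m+1}$.

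Let $\phi$ map $U$ conformally onto the unit disc, with $\phi(1)=0$ and $\phi'(1)>0$. It is real and increasing on the real axis. Write $\phi(0)=-\varrho$. Fix $0<\eta<\min(\varrho,1-\varrho)$ with $\phi^{-1}([-\eta,0])\subset[\zeta_0,1]$.

Interpolate $F\circ\phi^{-1}$ at the points $-\eta l/k$, $0\le l\le k$, and evaluate at $-\varrho$. With $\zeta_l=\phi^{-1}(-\eta l/k)$, Hermite's remainder formula gives

$$
\Big|F(0)-\sum_{l=0}^k\gamma_lF(\zeta_l)\Big|\le\frac{C^{m+1}}{1-\varrho}\Big(\frac{\varrho}{1-\eta}\Big)^{k+1}.
$$

The Lagrange coefficients satisfy

$$
\sum_l|\gamma_l|\le\sum_l\frac{(k/\eta)^k}{l!\,(k-l)!}\le(2e/\eta)^k.
$$

Since $\varrho<1-\eta$, some $k\le C(m+1+\log(1/\varepsilon))$ makes the error at most $\varepsilon$. Take $\Psi=\sum_l\gamma_l\Psi_{\zeta_l}$. ∎

### 3.4 Three Copies from One Path

**Proposition 1.** *There are $\Lambda>1$ and $C$ with the following property. For each $\varepsilon=\Lambda^{-n}$, $n\ge1$, there are times $h\le L\le Cn$ and statistics $\rho(\mathbf y;\cdot)\in\mathbb R$ and $\jmath(\mathbf y;\cdot)\in\mathbb R^d$ of $x_{[0,L]}$, measurably indexed by $\mathbf y=(y^1,y^2,y^3)\in(\mathbb T^d)^3$ and bounded by $\varepsilon^{-C}$, such that*

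$$
\big|\mathbb E_{v,x}\rho(\mathbf y)-c\,\nu^{\otimes3}(\mathbf y)\big|
+\big|\mathbb E_{v,x}\jmath(\mathbf y)-c\,\nu^{\otimes3}(\mathbf y)\,v_h(y^1)\big|\le C\varepsilon
$$

*for all $v\in\mathcal V$, $x$ and $\mathbf y$. Here $c=c(v,x)\in[1,\varepsilon^{-1}]$, and $\nu$ is the density at time $h$ of the diffusion with drift $v$ and any initial law.*

*Proof.* Let $R\ge1$ be a multiple of $\tau$, to be fixed below. Put $t_i=2+iR$, $h=t_n$ and $L=t_{2n}$. Block $i$ is the interval $[t_{i-1},t_i]$, for $1\le i\le 2n$.

*Step 1: rewinds and loops.* A **rewind** in block $i$ consists of $R/\tau$ guided legs of duration $-\tau$ at the origin, leading from $(t_i,0)$ to $(t_{i-1},0)$. By (5), its weight $U_i$ lies in $[2^{-R/\tau},2^{R/\tau}]$.

A **loop** is a free leg from $(t_{i-1},0)$ to $(t_i,0)$ followed by a rewind. Its weight is

$$
Z_i=p_{t_{i-1},t_i}(0,0)\,U_i\in[a2^{-R/\tau},a^{-1}2^{R/\tau}].
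$$

By the Weierstrass theorem, there is a polynomial $Q(z)=\sum_{l=0}^DQ_lz^l$, depending on $R$, with $1\le z^2Q(z)\le2$ on this interval. By (3),

$$
a^2\le U_i^2\,Q(Z_i)\le2a^{-2}. \tag{9}
$$

The bounds in (9) do not depend on $R$.

*Step 2: passes.* For $k=1,2,3$, take points $y_i^k\in[0,1)^d$ with $y_0^k=y_{2n}^k=0$ and $y_n^k=y^k$. Fix $e\in\mathbb R^d$ with $|e|\le1$. Put $\hat y^k_i=y^k_i$, except that $\hat y_n^1=y^1+e$. **Pass $k$** through block $i$ is

$$
(t_{i-1},0)\to(t_{i-1},\hat y^k_{i-1})\xrightarrow{\ \text{free}\ }(t_i,y_i^k)\to(t_i,\hat y_i^k)\to(t_i,0),
$$

where the unmarked legs are guided. By (5), its weight is

$$
p_{t_{i-1},t_i}(\hat y^k_{i-1},y^k_i)\,
\exp\Big(\int_{[0,\hat y^k_{i-1}]}v_{t_{i-1}}+\int_{[y^k_i,\hat y^k_i]}v_{t_i}-\int_{[0,\hat y^k_i]}v_{t_i}\Big).
$$

In the product over $i$, the first and third line integrals telescope to zero.

*Step 3: the itinerary.* Given $l_1,\dots,l_{2n}\in\{0,\dots,D\}$, traverse block $i$ in the order

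$$
l_i\text{ loops},\quad\text{pass 1},\quad\text{rewind},\quad\text{pass 2},\quad\text{rewind},\quad\text{pass 3}.
$$

This leads from $(t_{i-1},0)$ to $(t_i,0)$, so the blocks can be concatenated. The number of legs in a block is at least $R/\tau$, and at most a constant depending on $R$. Spacing the times $s_j^*$ evenly within each block verifies the hypotheses of Lemma 4, with $K$ independent of $n$ and $s_m^*=L$.

Multiply $p_{0,2}(x,0)W$ by $a^{-4-4n}\prod_iQ_{l_i}$. Sum over the $l_i$, and integrate over the $y_i^k$ with $i\notin\{0,n,2n\}$. By the Chapman–Kolmogorov equation, the result is

$$
\Gamma_e(\mathbf y)=a^{-4-4n}p_{0,2}(x,0)\Big(\prod_{i=1}^{2n}U_i^2Q(Z_i)\Big)\exp\Big(\int_{[y^1,y^1+e]}v_h\Big)\prod_{k=1}^3p_{2,h}(0,y^k)\,p_{h,L}(\hat y_n^k,0).
$$

*Step 4: choice of $R$.* Define

$$
c=a^{-4-4n}\,p_{0,2}(x,0)\,p_{h,L}(0,0)^3\prod_{i=1}^{2n}U_i^2Q(Z_i).
$$

By (3) and (9), $1\le c\le\Lambda^n$ with $\Lambda=4a^{-16}$. As $\Lambda$ does not depend on $R$, we can now fix $R$ so that $e^{-\lambda R}\le\Lambda^{-4}$. Then (3) gives

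$$
p_{2,h}(0,y)=\nu(y)+O(\varepsilon^4),\qquad p_{h,L}(y,0)=p_{h,L}(0,0)\big(1+O(\varepsilon^4)\big).
$$

Consequently,

$$
\Gamma_e(\mathbf y)=c\,\Big[\nu^{\otimes3}(\mathbf y)\big(1+e\cdot v_h(y^1)\big)+O(|e|^2+\varepsilon^4)\Big].
$$

*Step 5: estimation.* The combination defining $\Gamma_e$ has total variation at most $C^n$, and each itinerary has at most $Cn$ legs. Apply Lemma 4 with accuracy $C^{-n}\varepsilon^3$, and form the same combination of statistics. This gives a statistic $\hat\Gamma_e$, bounded by $\varepsilon^{-C}$, whose mean is within $\varepsilon^3$ of $\Gamma_e$.

Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors, and set

$$
\rho=\hat\Gamma_0,\qquad \jmath_i=\varepsilon^{-2}\big(\hat\Gamma_{\varepsilon^2\mathbf e_i}-\hat\Gamma_0\big).
$$

Both errors are $O(c\,\varepsilon^2+\varepsilon)=O(\varepsilon)$. ∎

### 3.5 Proof of Theorem 1

Put $T=\min(t,N_0)$. Since $\ell\le2M^2$, we may assume that $T$ is large. For $\varepsilon=\Lambda^{-n}$, to be chosen, define

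$$
\hat\rho(\mathbf y)=\frac1t\int_0^{t-L}\rho(\mathbf y;x_{[s,s+L]})\,ds,\qquad
\hat\jmath(\mathbf y)=\frac1t\int_0^{t-L}\jmath(\mathbf y;x_{[s,s+L]})\,ds.
$$

Let $\hat\theta_t$ be a measurable maximiser over $\Theta$ of the continuous function

$$
\hat{\mathcal L}(\theta)=\int\Big[b_\theta(y^1,y^2)\cdot\hat\jmath(\mathbf y)-\tfrac12\,b_\theta(y^1,y^2)\cdot b_\theta(y^1,y^3)\,\hat\rho(\mathbf y)\Big]d\mathbf y.
$$

Write $\nu_s=\Phi_h\mu_s^N$ and $c_s=c(v^{\mu_s^N},x_s)\ge1$. Since $e^{CL}$ is bounded by a power of $1/\varepsilon$, Lemmas 1 and 2 and Proposition 1 give

$$
\mathbb E\big[\rho(\mathbf y;x_{[s,s+L]})\mid\mathcal F_s\big]=c_s\,\nu_s^{\otimes3}(\mathbf y)+O(\varepsilon+\varepsilon^{-C}N^{-\beta}).
$$

The same holds for $\jmath$, with the additional factor $B(\theta_0,y^1,\nu_s)$ in the main term.

The differences between these statistics and their conditional means are orthogonal at times more than $L$ apart. Their time averages therefore have $L^2$ norm at most $C\varepsilon^{-C}\sqrt{L/t}$.

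Now integrate over $\mathbf y$, use $|b_\theta|\le M$, and complete the square. For some constant $C_1$,

$$
\mathbb E\sup_{\theta\in\Theta}\Big|\hat{\mathcal L}(\theta)-\hat{\mathcal L}(\theta_0)+\frac1t\int_0^{t-L}c_s\,\ell(\theta,\nu_s)\,ds\Big|\le C\big(\varepsilon+\varepsilon^{-C_1}T^{-\beta}\big). \tag{10}
$$

We have $\hat{\mathcal L}(\hat\theta_t)\ge\hat{\mathcal L}(\theta_0)$, $c_s\ge1$ and $\ell\ge0$. The right side of (10) thus bounds $\mathbb E\big[t^{-1}\int_0^{t-L}\ell(\hat\theta_t,\nu_s)\,ds\big]$.

The function $\ell(\theta,\cdot)$ is $W_1$-Lipschitz, uniformly in $\theta$. By Lemma 2, replacing $\nu_s$ by $\mu^N_{s+h}$ costs at most $Ce^{Ch}N^{-\beta}$. The omitted time intervals cost $CL/t$. After increasing $C_1$, the right side of (10) therefore bounds $\mathbb E\,\mathcal R_t^N(\hat\theta_t)$.

Finally, put $\alpha=\beta/(C_1+1)$, and choose $\varepsilon$ within a factor $\Lambda$ of $T^{-\alpha}$. For large $T$ this choice satisfies $L\le t$, and it gives the stated bound. ∎

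## 4 Main Results (Part II)

We now turn to the parametric rate. For a vector field $G$, put $\mathrm{curl}\,G=(\partial_iG^j-\partial_jG^i)_{i<j}$. Under Assumption B, define

$$
[J_t]_{kl}=\frac1t\int_0^t\!\!\int_{\mathbb T^d}\mathrm{curl}\,G_k(z,\mu_s)\cdot\mathrm{curl}\,G_l(z,\mu_s)\,dz\,ds.
$$

**Theorem 2.** *Suppose that Assumptions A and B hold, and fix $\kappa,\gamma>0$. There are estimators, and a constant $C$ depending only on the model, $\kappa$ and $\gamma$, such that the following hold for all $t\ge1$, $\theta_0$ and $\mu_0$.*

- ***Case A (one path).*** *If $d\ge2$ and $J_t\succeq\kappa\,\mathrm{Id}$, then $\mathbb E|\hat\theta_t-\theta_0|^2\le Ct^{-1+\gamma}$.*
- ***Case C (two paths).*** *If $I_t\succeq\kappa\,\mathrm{Id}$, then $\mathbb E|\hat\theta_t-\theta_0|^2\le Ct^{-1}$.*

The order $t^{-1}$ cannot be improved in general, since ordinary ergodic diffusions are included.

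### 4.1 Proof Overview

The exponent in Theorem 1 is small because we extrapolate long itineraries over a fixed distance. Itineraries of zero duration are much cheaper, as they lie on the boundary of the observable region. They approximate any continuous function of the law, although without a rate. This is enough to construct instruments for an exact estimating equation, because an instrument needs only a fixed accuracy.

Call an itinerary **closed** if all its legs are guided, it starts at $(2,0)$, and it ends at $(2,z_m)$ with $z_m\in\mathbb Z^d$. Take a partial derivative of its weight, of any order including zero, in the times and positions of its *interior* nodes. Evaluate this derivative at a configuration in which all times equal 2. The result is a function of $v$. Let $\mathcal A$ be the linear span of these functions.

Concatenation and periodicity show that $\mathcal A$ is an algebra, and it contains the constants. Its elements are continuous under locally uniform convergence in $\mathcal V$, by (4), (6) and Vitali's theorem.

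The algebra also contains each component of $\mathrm{curl}\,v_2(z)$. To see this, travel from $0$ to $z$, go round a coordinate rectangle, and return. Then take the mixed derivative in the two side lengths at zero, using (5).

### 4.2 Instruments

Write $v^{(s)}=v_{s+\cdot}$ for a time shift.

**Lemma 5.** *Let $F$ be a continuous function on $\mathcal P(\mathbb T^d)$, let $u\in\{2,4\}$, and let $\eta>0$. There are $A\in\mathcal A$ and $s_*$ such that every solution of (1), with drift field $v$, satisfies*

$$
|A(v^{(s)})-F(\mu_{s+u})|\le\eta\qquad(s\ge s_*).
$$

*Proof.* Let $\mathcal V_{\mathbb R}$ consist of the real periodic fields which are holomorphic and bounded by $M_0$ on the $r_0$-neighbourhood of $\mathbb R\times\mathbb R^d$. It is compact by Montel's theorem. We first show that $\mathcal A$ separates its points.

Suppose that $\mathcal A$ does not separate $v$ and $v'$. The weights of closed itineraries then have the same Taylor series for both fields. Hence they agree whenever the interior times are close to 2.

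Move from $(2,0)$ to $(s,0)$, traverse at time $s$ a polygon which is closed on the torus, and return to time 2. Divide the weight by that of the same itinerary with a trivial polygon. By (5), $v_s$ and $v'_s$ have the same circulation around every such polygon.

Next replace the polygon by

$$
(s,0)\to(s,z)\to(s+\delta,z)\to(s+\delta,0)\to(s,0),\qquad z\in[0,1]^d.
$$

Differentiating at $\delta=0$ and using (5) shows that

$$
\int_{[0,z]}\partial_sv_s+V_s(z)-V_s(0) \tag{11}
$$

is also the same for both fields. By analyticity, both conclusions hold for all $s\in\mathbb R$.

The first conclusion gives $v'-v=\nabla\chi$ with $\chi$ periodic. Write $V'$ for the function $V$ associated with $v'$, and fix the additive constant by $\partial_s\chi_s(0)=V_s(0)-V'_s(0)$. Then (11) gives $\partial_s\chi+V'-V=0$. Equivalently, $\psi=e^\chi$ solves

$$
\partial_s\psi+\tfrac12\Delta\psi+v\cdot\nabla\psi=0.
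$$

Thus $\psi_s(x)=\int p_{s,t}(x,y)\psi_t(y)\,dy$ for $t>s$. As $\nabla\chi$ is bounded, $\max\psi_t\le C\min\psi_t\le C\min\psi_s$. By (3),

$$
\max\psi_s-\min\psi_s\le Ce^{-\lambda(t-s)}\min\psi_s .
$$

Letting $t\to\infty$ shows that $\psi_s$ is constant, so $v=v'$.

For $v\in\mathcal V_{\mathbb R}$, let $\nu^v=\lim_{s\to-\infty}p_{s,u}(0,\cdot)$. By (3), this limit exists uniformly in $v$, so it is continuous in $v$. The Stone–Weierstrass theorem gives $A\in\mathcal A$ with $|A(v)-F(\nu^v)|\le\eta/2$ on $\mathcal V_{\mathbb R}$.

Suppose the lemma failed for this $A$, along a sequence of solutions and times $s_n\to\infty$. By Lemma 1, a subsequence of the shifted fields would converge to some $v\in\mathcal V_{\mathbb R}$. By (3), the laws at times $s_n+u$ would converge to $\nu^v$. This is a contradiction. ∎

**Lemma 6.** *Let $A\in\mathcal A$, let $g$ be bounded and measurable on $\mathbb T^d$, and let $\gamma>0$. For every $\varepsilon\in(0,1)$ there is a statistic $\Psi$ of $x_{[0,3]}$, with $|\Psi|\le C\varepsilon^{-\gamma}$, such that*

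$$
\big|\mathbb E_{v,x}[\Psi f(x_4)]-A(v)\,\mathbb E_{v,x}[g(x_2)f(x_4)]\big|\le\varepsilon
$$

*for all $v\in\mathcal V$, all $x$, and all measurable $f$ with $|f|\le1$. The constant $C$ does not depend on $\varepsilon$.*

*Proof.* By linearity, assume that $|g|\le1$ and that $A$ is a single derivative $\partial$, of order $k_0$, of the weight of a closed itinerary. For $y\in[0,1)^d$, add a guided leg from $(2,y)$ at its start, and one to $(2,y+z_m)$ at its end.

Let $\mathbf u\in\mathbb R^n$ list the displacements of all node times and positions of this extended itinerary. Write $(s_-,z_-)$ and $(s_+,z_+)$ for its displaced first and last nodes, and put

$$
F_y(\mathbf u)=p_{0,s_-}(x,z_-)\;W\;\int p_{s_+,4}(z_+,x')f(x')\,dx'.
$$

By Lemma 3, $F_y$ is holomorphic and uniformly bounded on a polydisc of fixed radius $r_1\le1$. The two added legs are unaffected by $\partial$, and their weights cancel at $\mathbf u=0$. Therefore

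$$
\int g(y)\,\partial F_y(0)\,dy=A(v)\,\mathbb E_{v,x}[g(x_2)f(x_4)].
$$

Fix a closed cube $\mathcal Q\subset[0,1]^n$, with non-empty interior, on which the node times increase strictly. For $k\ge k_0$, let $\varphi_k$ be the polynomial of total degree at most $k$ such that $\int_{\mathcal Q}\varphi_kP=\partial P(0)$ for every polynomial $P$ of total degree at most $k$. Expansion in products of Legendre polynomials gives $\sup_{\mathcal Q}|\varphi_k|\le C_0^{k+1}$, where $C_0\ge2$ depends only on $\mathcal Q$ and $\partial$.

For $0<\eta\le r_1/2$, the function $F_y(\eta\,\cdot)$ differs on $\mathcal Q$ from its Taylor polynomial of degree $k$ by at most $C(\eta/r_1)^{k+1}$. Hence

$$
\Big|\eta^{-k_0}\int_{\mathcal Q}\varphi_k(\mathbf u)F_y(\eta\mathbf u)\,d\mathbf u-\partial F_y(0)\Big|\le C_\eta(C_0\eta/r_1)^{k+1}.
$$

Integrate (8) over the node times and against $g(y)\,dy$. This represents the $g$-average of the first term as $\mathbb E_{v,x}[\Psi f(x_4)]$, where $\Psi$ does not depend on $f$ and $|\Psi|\le C_\eta C_0^{k+1}$.

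Fix $\eta$ so that $C_0\eta/r_1\le C_0^{-1/\gamma}$. The least $k\geq k_0$ for which the error bound is at most $\varepsilon$ then satisfies $C_0^{k+1}\le C\varepsilon^{-\gamma}$. ∎

### 4.3 Proof of Theorem 2

Since $\Theta$ is bounded, we may assume that $t$ is large. In each case we construct statistics $\hat S\in\mathbb R^{p\times p}$ and $\hat Y\in\mathbb R^p$, with deterministic targets satisfying

$$
Y=S\theta_0,\qquad |Se|\ge\tfrac\kappa2|e|\quad(e\in\mathbb R^p). \tag{12}
$$

Let $\hat\theta_t$ be a measurable minimiser of $|\hat Y-\hat S\theta|$ over $\Theta$. Then

$$
\tfrac\kappa2|\hat\theta_t-\theta_0|\le2\sup_{\theta\in\Theta}\big|(\hat Y-Y)-(\hat S-S)\theta\big|. \tag{13}
$$

We also use the following consequence of (3). A time average over $[0,t]$ of a bounded statistic $\Psi$ of windows of length 4 has variance at most $C\|\Psi\|_\infty^2/t$. This holds for one solution of (1), and for two independent solutions.

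**Case A.** Let $\iota=(z,i,j)$ range over the points $z$ of a regular grid and the pairs $i<j$. Write $\sum'_\iota$ for the average over $z$ of the sum over pairs. Let $\mathrm{curl}_\iota$ be the corresponding component of the curl at $z$, and put $f_\iota^k(y)=\mathrm{curl}_\iota\,b^k(\cdot,y)$. These functions are continuous, by Assumption A and Vitali's theorem.

By Lemma 5, choose $A^k_\iota\in\mathcal A$ with $|A_\iota^k(v^{(s)})-\mu_{s+2}(f^k_\iota)|\le\eta$ for $s\geq s_*$. Define

$$
S_{kl}=\frac1t\int_0^{t-4}{\sum_\iota}'A^k_\iota(v^{(s)})\,\mu_{s+2}(f^l_\iota)\,ds,
$$

$$
Y_k=\frac1t\int_0^{t-4}{\sum_\iota}'A^k_\iota(v^{(s)})\big[\mathrm{curl}_\iota v_{s+2}-\mu_{s+2}(f_\iota^0)\big]ds.
$$

Taking the curl of $v_s=B(\theta_0,\cdot,\mu_s)$ gives $Y=S\theta_0$ exactly. Fix a fine enough grid and a small enough $\eta$. Then $\|S-J_t\|\le\kappa/2$ for large $t$, uniformly in $(\theta_0,\mu_0)$. This proves (12).

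Both $A_\iota^k$ and $A^k_\iota\,\mathrm{curl}_\iota v_2$ belong to $\mathcal A$. So Lemma 6, with $f=1$, provides an estimator of each term in the integrands. Their time averages $\hat S$ and $\hat Y$ have bias $O(\varepsilon)$ and variance $O(\varepsilon^{-2\gamma}/t)$. Take $\varepsilon=t^{-1/2}$ and apply (13).

**Case C.** Partition the torus into small cubes $D_i$ with centres $z_i$. Apply Lemma 5, with $u=4$, to each component of $G_k(z_i,\cdot)$. Then apply Lemma 6, with $g=1$ and a fixed small $\varepsilon$. This gives bounded vector-valued statistics $\Psi_{k,i}$. Set

$$
H_k(s)=\sum_i\mathbf 1_{D_i}(x_s^1)\,\Psi_{k,i}(x^1_{[s-4,s-1]}).
$$

Given $\eta>0$, choose first the cubes and then the two accuracies small enough. For all large $s$, uniformly in $(\theta_0,\mu_0)$, we obtain

$$
\Big|\mathbb E\big[H_k(s)\cdot G_l(x^1_s,\mu_s)\big]-\int G_k(x,\mu_s)\cdot G_l(x,\mu_s)\,\mu_s(dx)\Big|\le\eta. \tag{14}
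$$

The processes $H_k$ are bounded and predictable, and do not depend on $t$. Define

$$
\hat S_{kl}=\frac1t\int_4^tH_k(s)\cdot b^l(x_s^1,x_s^2)\,ds,\qquad
\hat Y_k=\frac1t\int_4^tH_k(s)\cdot\big(dx^1_s-b^0(x^1_s,x^2_s)\,ds\big).
$$

Let $S=\mathbb E\hat S$ and $Y=\mathbb E\hat Y$. By independence, $\mathbb E[b^l(x_s^1,x_s^2)\mid x^1]=G_l(x_s^1,\mu_s)$ for $0\le l\le p$. Hence $Y=S\theta_0$ exactly. By (14), $\|S-I_t\|\le\kappa/2$ for small $\eta$ and large $t$, which proves (12).

The Itô isometry and the variance bound above show that $\hat S$ and $\hat Y$ have variance $O(1/t)$. Apply (13). ∎

## 5 Examples

### 5.1 Stochastic Kuramoto Model

On the circle, consider oscillators with a natural frequency, an external field, and a phase-lagged coupling:

$$
b_\theta(x,y)=\theta_1+\theta_2\sin2\pi x+\theta_3\sin2\pi(y-x)+\theta_4\cos2\pi(y-x).
$$

Theorem 1 applies on every compact parameter set, with constants that are uniform across bifurcations.

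Let $m_s=\int e^{2\pi iy}\mu_s(dy)$ be the order parameter. Let $\bar m_t$ be its time average on $[0,t]$, and put $\sigma_t^2=t^{-1}\int_0^t|m_s-\bar m_t|^2ds$. Since $\mu_s\ge a$ for $s\ge1$, a Fourier computation gives, for $u\in\mathbb R^4$,

$$
u^\top I_tu\ge a\Big[u_1^2+\tfrac12\big|(u_3+iu_4)\bar m_t-u_2\big|^2+\tfrac12(u_3^2+u_4^2)\,\sigma_t^2\Big]-\frac{C|u|^2}{t}.
$$

By Corollary 1 and Theorem 2, if $\liminf_t\sigma_t^2>0$, then one path recovers all four parameters at a polynomial rate, and two paths recover them at the parametric rate. This covers every periodic solution with non-constant order parameter. A stationary solution identifies at most three linear combinations of the parameters.

### 5.2 Arbitrary Mean-Field Dynamics

For large $K$, the kernel $K\sin2\pi(y-x)$ has a stationary density $\pi_*(x)\propto e^{\varrho\cos2\pi x}$ with $\varrho>0$. All its Fourier coefficients are positive. Given a trigonometric polynomial vector field $F$ on $\mathbb T^d$, there is therefore a trigonometric polynomial $f$ with

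$$
\int f(z+y)\,\pi_*^{\otimes d}(dy)=F(z).
$$

Take the kernel with components $K\sin2\pi(y_i-x_i)+f_i(y)$. Let $\xi$ have independent stationary Kuramoto coordinates with density $\pi_*$, and let $\dot z_t=F(z_t)$. Substitution shows that $x_t=z_t+\xi_t$ solves (1).

Assumption A thus allows the law to follow any such flow, including chaotic flows when $d\ge3$. The IPS is ergodic for each finite $N$. So propagation of chaos cannot be uniform in time when $z_t$ fails to converge. Theorem 1 still applies.

### 5.3 Vortex Interactions

Suppose that $b^k(\cdot,y)$ is divergence-free with zero mean for each $k\ge1$. An example is $\nabla^\perp W_k(x-y)$ on $\mathbb T^2$, with $W_k$ analytic. No further condition is placed on $b^0$.

Parseval's identity and (3) give $J_t\succeq4\pi^2a\,I_t-(C/t)\,\mathrm{Id}$. If $I_t$ stays uniformly positive definite, one path therefore attains mean squared error $O(t^{-1+\gamma})$ for every $\gamma>0$.

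## 6 Conclusions

For analytic kernels on the torus, polynomial-rate learning from one trajectory requires neither convergence of the law nor uniform-in-time propagation of chaos. In non-degenerate linear models, two trajectories attain the parametric rate. One trajectory nearly does so when the curl identifies the parameter.

Several questions remain open. We have not determined the best exponent in Theorem 1, nor whether one path always attains the parametric rate under the condition on $I_t$ alone. Our estimators reweight rare events, so their constants are very large and they are not intended for practical use. The proofs also use compactness of the state space and analyticity in $x$, and do not cover the bistable model on $\mathbb R$ or opinion dynamics with a sharp cut-off.
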